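# One-sweep stochastic optimality of multilinear principal components for tensor data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a separable tensor elliptical model, the population algorithm for spatial-sign-based multilinear principal component analysis (SMPCA) reaches its target in one sweep from any start. This fact concerns the mean of a quadratic loss. We ask whether it holds for the entire distribution of the loss, and show that it does. However the other modes are loaded, the leading eigenspace of a mode makes the angle to the fitted subspace stochastically smallest and the core norm stochastically largest. It also makes the reconstruction error stochastically smallest, provided that the core has at least two entries or the distribution is unimodal. Hence every monotone criterion, including quantiles, trimmed means and bounded losses, is Fisher consistent and is optimized by one exact sweep. The proof rests on a Gel'fand–Naimark inequality with noncommuting matrix coefficients. We also obtain consistency of the sample sweeps and a tuning-free update whose tolerance to contamination does not depend on the tensor dimensions.

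## 1 Introduction

Multilinear principal component analysis (MPCA) compresses a tensor by projecting each of its modes onto a low-dimensional loading space (Lu et al. 2008). The loading spaces are fitted by least squares, one mode at a time. Hung et al. (2012) developed the asymptotic theory for matrix observations.

Least squares is sensitive to outliers, and robust versions replace it by another summary of the fit. Inoue et al. (2009) downweight tensors with large residuals, and Hirari et al. (2026) combine bounded casewise and cellwise losses. For vectors, robust scales and trimmed means of the residual norms are well established (Maronna 2005; Croux et al. 2017). Each change of criterion raises two concerns for tensors. The population target may move, and alternating optimization may stop at a wrong solution.

Yang, Liang, Zhou and Feng (2026) settled both for SMPCA, which applies least squares to spatial signs. They proved that, under a separable elliptical model, each population block update returns the target space whatever the other loading spaces are. Their criterion is linear in each projector, so an update is an eigenvalue problem. No such reduction is available for a median or a bounded loss.

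For elliptical vectors, Boente et al. (2014) treat all such criteria at once: the leading eigenspace minimizes the residual norm in the stochastic order. This is the closest earlier result, but it does not cover tensors. The multilinear target need not be a leading eigenspace (Yang et al. 2026, Proposition 4.5). More seriously, when the other modes are wrongly loaded, correcting one mode can *increase* some eigenvalues of the residual covariance, so eigenvalue interlacing is of no help.

We therefore ask whether one-sweep recovery is a property of least squares or of the model itself. Our answer has three parts.

1. We prove that the target block update improves every quantile of the loss, for arbitrary loading spaces in the other modes. One-sweep recovery and Fisher consistency follow for all monotone criteria. The comparison requires no moments and no bound on the condition number.
2. We prove the matrix inequality behind this. It extends the lower Gel'fand–Naimark inequality (Bhatia 1997, Section III.4), for a factor with two distinct eigenvalues, by replacing these two scalars with noncommuting matrices, one of which may be indefinite. Alhejji and Kelson-Packer (2026) bound the spectrum of a sum of two tensor products from above. We need a bound from below, and know of no earlier version of it.
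3. We show that one sample sweep is consistent for every continuous monotone criterion. We also give a finite-sample bound, under adversarial contamination, for an update that requires no choice of criterion.

Section 2 fixes the model and Section 3 defines the criteria. Section 4 states the results, Section 5 gives examples that mark their limits, and Section 6 lists open points. Proofs are in the appendices.

## 2 Preliminaries

For a symmetric matrix $\mathbf A$, $\lambda_i(\mathbf A)$ is its $i$th largest eigenvalue and $\mathbf A|_V$ is its compression to a subspace $V$. The Loewner order is written $\preceq$. All projectors are orthogonal, and $d(\mathbf P,\mathbf P')=2^{-1/2}\|\mathbf P-\mathbf P'\|_F$. The spatial sign is $\mathfrak s(\mathbf y)=\mathbf y/\|\mathbf y\|$, with $\mathfrak s(\mathbf 0)=\mathbf 0$. We write $X\le_{\rm st}Y$ if $\mathbb P(X\le t)\ge\mathbb P(Y\le t)$ for all $t$.

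### 2.1 Separable tensor elliptical distributions

Let $\mathbf x$ be the vectorization of a random $P_1\times\cdots\times P_N$ tensor, and let $p=\prod_nP_n$. The model is

$$
\mathbf y:=\mathbf x-\boldsymbol\mu=R\,\boldsymbol\Sigma^{1/2}\mathbf u,\qquad \boldsymbol\Sigma=\boldsymbol\Sigma_N\otimes\cdots\otimes\boldsymbol\Sigma_1. \tag{1}
$$

Here $\mathbf u$ is uniform on $\mathbb S^{p-1}$, $R>0$ is independent of $\mathbf u$, and $\boldsymbol\Sigma_n\succ0$ has trace $P_n$. Let $\mathbf q_{n,i}$ be orthonormal eigenvectors of $\boldsymbol\Sigma_n$, with eigenvalues $\lambda_{n,1}\ge\cdots\ge\lambda_{n,P_n}$. Let $\kappa$ be the condition number of $\boldsymbol\Sigma$.

### 2.2 Multilinear projectors and SMPCA

Fix ranks $1\le K_n<P_n$, and put $K=\prod_nK_n$ and $\Delta_n=\lambda_{n,K_n}-\lambda_{n,K_n+1}$. A tuple $\mathsf P=(\mathbf P_1,\ldots,\mathbf P_N)$ of projectors with these ranks defines $\boldsymbol\Pi=\mathbf P_N\otimes\cdots\otimes\mathbf P_1$. Deleting its $n$th entry gives $\mathsf P_{-n}$. The target $\mathsf P^\star$ consists of the projectors $\mathbf P_n^\star$ onto $\operatorname{span}(\mathbf q_{n,1},\ldots,\mathbf q_{n,K_n})$.

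SMPCA maximizes $\Psi(\mathsf P)=\mathbb E\|\boldsymbol\Pi\mathfrak s(\mathbf y)\|^2$. When all $\Delta_n>0$, Proposition 4.2 and Theorem 4.3 of Yang et al. (2026) give

$$
\Psi(\mathbf P_n^\star,\mathsf P_{-n})-\Psi(\mathbf P_n,\mathsf P_{-n})\ge\frac{K\Delta_n}{\kappa^5(p+2)}\,\frac{d(\mathbf P_n,\mathbf P_n^\star)^2}{K_n}. \tag{2}
$$

Among our proofs, only that of Theorem 4.7 uses (2).

## 3 Monotone multilinear criteria

### 3.1 Losses and criteria

We measure the fit of $\mathsf P$ to one observation by one of

$$
L_{\rm ang}=1-\|\boldsymbol\Pi\mathfrak s(\mathbf y)\|^2,\qquad
L_{\rm core}=-\|\boldsymbol\Pi\mathbf y\|^2,\qquad
L_{\rm res}=\|\mathbf y-\boldsymbol\Pi\mathbf y\|^2 .
$$

These are the squared sine of the angle to the fitted subspace, minus the squared norm of the core, and the squared reconstruction error. For the chosen loss, let $F_{\mathsf P}$ be its distribution function. Under (1), $F_{\mathsf P}$ is continuous and its support is an interval.

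A real functional $\mathcal C$ on the family $\{F_{\mathsf P}\}$ is a *monotone criterion* if $\mathcal C(G)<\mathcal C(F)$ whenever $G\ge F$ everywhere and $G>F$ on $\{0<F<1\}$. Every quantile and every trimmed mean is monotone. So is $\int\rho\,dF$ for any integrable nondecreasing $\rho$ that is not constant on the interior of the support.

This class contains SMPCA, MPCA, and powers of the core norm or residual norm. It also contains Huber and biweight losses of the residual norm, and the objective of Hirari et al. (2026) with quadratic cellwise loss and fixed scale.

An *exact block update* minimizes $\mathcal C(F_{\mathsf P})$ over $\mathbf P_n$ with $\mathsf P_{-n}$ fixed. A *sweep* updates each mode once. The sample version uses the empirical distribution of the losses of $\mathbf x_m-\widehat{\boldsymbol\mu}$, $1\le m\le M$.

### 3.2 An update without a criterion

One can also try to improve all quantiles at once. Let $M$ be even, and let $\widetilde F_{\mathsf P}$ be the empirical distribution function of the angular losses of the differences $\mathbf x_{2m}-\mathbf x_{2m-1}$, $1\le m\le M/2$. Define

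$$
\widetilde{\mathbf P}_n\in\arg\min_{\mathbf P_n}\ \sup_{\mathbf P_n',\,t}\ \bigl\{\widetilde F_{(\mathbf P_n',\mathsf P_{-n})}(t)-\widetilde F_{(\mathbf P_n,\mathsf P_{-n})}(t)\bigr\}. \tag{3}
$$

A minimizer exists because the objective takes finitely many values. The update needs neither a center nor a tuning constant.

## 4 Theoretical properties

### 4.1 Assumptions

**Assumption 4.1.**

(a) The observations are independent and follow (1).

(b) $\Delta_n>0$ for every $n$.

(c) If the loss is $L_{\rm res}$, then either $K\ge2$ or $R\mathbf u$ has a density that is a nonincreasing function of the norm.

Part (c) restricts the radial law only when the loss is $L_{\rm res}$ and all ranks equal one. Even then it admits the normal and $t$ distributions and all normal scale mixtures.

### 4.2 Stochastic optimality of block updates

**Theorem 4.2 (Stochastic dominance in each mode).** *Let Assumptions 4.1(a),(c) hold. Fix any of the three losses, a mode $n$ and an arbitrary tuple $\mathsf P$. Then*

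$$
F_{(\mathbf P_n^\star,\mathsf P_{-n})}(t)\ \ge\ F_{\mathsf P}(t)\qquad\text{for all }t. \tag{4}
$$

*If $\Delta_n>0$ and $\mathbf P_n\ne\mathbf P_n^\star$, the inequality is strict whenever $0<F_{\mathsf P}(t)<1$.*

The projectors in $\mathsf P_{-n}$ need not be near their targets, nor commute with the shape matrices.

**Corollary 4.3 (One-sweep recovery for every criterion).** *Under Assumption 4.1, the exact block update of any monotone criterion has the unique solution $\mathbf P_n^\star$. One sweep from any start therefore returns $\mathsf P^\star$, even if the loss and criterion change from mode to mode. The tuple $\mathsf P^\star$ is the only coordinatewise minimizer and the unique global minimizer. For the angular loss,*

$$
\int_0^1|F_{\mathsf P^\star}(t)-F_{\mathsf P}(t)|\,dt=\Psi(\mathsf P^\star)-\Psi(\mathsf P). \tag{5}
$$

Thus the deficit in the SMPCA objective is exactly the Wasserstein distance between the two loss distributions. If $0\le c\le\rho'\le C$, the excess of $\mathbb E\rho(L_{\rm ang})$ over its minimum lies between $c$ and $C$ times this deficit. Any bound on the deficit therefore transfers to all such criteria simultaneously.

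### 4.3 The underlying spectral inequalities

**Theorem 4.4 (Block Gel'fand–Naimark inequality).** *Let $\mathbf S$ be a positive definite $P\times P$ matrix with eigenvalues $\sigma_1\ge\cdots\ge\sigma_P$, and let $\mathbf P$ be a projector of rank $1\le k<P$. Let $\mathbf A,\mathbf B$ be symmetric $q\times q$ matrices with $\mathbf A\preceq\mathbf B$ and $\mathbf B\succeq0$. Put*

$$
\begin{aligned}
\mathbf G&=\mathbf P\otimes\mathbf A+(\mathbf I-\mathbf P)\otimes\mathbf B,\\
\mathbf H&=(\mathbf S^{1/2}\otimes\mathbf I)\,\mathbf G\,(\mathbf S^{1/2}\otimes\mathbf I),\\
\mathbf H^\star&=\operatorname{diag}(\sigma_1\mathbf A,\ldots,\sigma_k\mathbf A,\ \sigma_{k+1}\mathbf B,\ldots,\sigma_P\mathbf B).
\end{aligned}
$$

*The matrices $\mathbf H$ and $\mathbf H^\star$ have the same numbers $n_+$ and $n_-$ of positive and negative eigenvalues. Moreover:*

*(a) For every $r\le n_+$,*

$$
\prod_{i\le r}\lambda_i(\mathbf H)\ge\prod_{i\le r}\lambda_i(\mathbf H^\star).
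$$

*(b) For every $i\le n_-$, $\lambda_i(-\mathbf H)\le\lambda_i(-\mathbf H^\star)$. At least one of these inequalities is strict if $n_->0$, $\sigma_k>\sigma_{k+1}$, and $\mathbf P$ is not the leading eigenprojector of $\mathbf S$.*

Part (a) is the main step of the paper. It holds with equality at the leading eigenprojector, and for $q=1$ with $\mathbf A>0$ it is classical. An indefinite $\mathbf A$ is needed for the angular loss.

When all modes are corrected together, the residual eigenvalues can be compared one by one.

**Proposition 4.5 (Comparison with the full target).** *Under Assumption 4.1(a),*

$$
\lambda_i(\boldsymbol\Sigma|_{\ker\boldsymbol\Pi})\ge\lambda_i(\boldsymbol\Sigma|_{\ker\boldsymbol\Pi^\star}),\qquad 1\le i\le p-K .
$$

*Hence $F_{\mathsf P^\star}\ge F_{\mathsf P}$ for $L_{\rm res}$, even without Assumption 4.1(c).*

This holds whether or not the range of $\boldsymbol\Pi^\star$ is a leading eigenspace of $\boldsymbol\Sigma$.

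### 4.4 Statistical properties

**Theorem 4.6 (Consistency after one sweep).** *Let Assumption 4.1 hold with fixed dimensions, and let $\widehat{\boldsymbol\mu}\to\boldsymbol\mu$ almost surely. Let $\mathcal C$ be a monotone criterion that is also defined at empirical distributions and is weakly continuous at every $F_{\mathsf P}$. Then, almost surely, the output of one exact sample sweep converges to $\mathsf P^\star$, for every sequence of starting tuples.*

The spatial median may serve as $\widehat{\boldsymbol\mu}$. The continuity condition holds for quantiles, trimmed means and bounded continuous losses.

**Theorem 4.7 (One sweep under contamination).** *Let Assumptions 4.1(a),(b) hold, and let an adversary replace at most $\varepsilon M$ observations. For $\delta\in(0,1)$, put $D=\sum_nP_nK_n$ and*

$$
\eta=8\varepsilon+C\sqrt{\frac{D\log(2N)+\log(1/\delta)}{M}},
$$

*where $C$ is a sufficiently large absolute constant. If $\eta\le1$, then with probability at least $1-\delta$ the update (3) satisfies*

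$$
\frac{d(\widetilde{\mathbf P}_n,\mathbf P_n^\star)^2}{K_n}\le\frac{8\kappa^6}{\Delta_n}\,\eta\log\frac{2e}{\eta}
$$

*simultaneously for all $n$ and all $\mathsf P_{-n}$. In particular, the bound holds in every mode after one sweep from any start.*

For comparison, the SMPCA block scatter has eigenvalues at most $\kappa K/(K_np)$. Any larger fraction of outliers can make $\mathbf q_{n,P_n}$ its leading eigenvector. The fraction tolerated in Theorem 4.7 does not depend on $p$. We claim neither that the rate is optimal nor that (3) can be computed in polynomial time.

## 5 Examples

In the first two examples the observations are $2\times2$ matrices and both ranks equal one. The second mode is fixed at the direction $(1,1)^T/\sqrt2$. We compare the first-mode directions $\mathbf e_1$, which is the target, and $\mathbf e_2$.

### 5.1 A correct update can raise a residual eigenvalue

Up to scale, let $\boldsymbol\Sigma_1=\operatorname{diag}(2,1)$ and $\boldsymbol\Sigma_2=\operatorname{diag}(3,1)$. The residual eigenvalues are $(6,2,2)$ for $\mathbf e_2$ and $(4,3,1)$ for $\mathbf e_1$. The correct update raises the second eigenvalue. The partial products $(6,12,24)$ and $(4,12,12)$ are nevertheless ordered, as Theorem 4.4 asserts.

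### 5.2 An ordered product eigenbasis is not enough

Suppose the entries are independent centered normal variables whose variances $\nu_{ij}$ decrease strictly in each index. The spatial-sign covariance matrix is then diagonal with the same ordering (Dürre et al. 2016). SMPCA thus keeps its one-sweep property without separability. Inequality (4), however, can fail.

Take first the boundary case $\nu_{11}=\nu_{21}=1$, $\nu_{12}=1/2$, $\nu_{22}=0$. With independent standard normal $Z_i$, the residual losses for $\mathbf e_1$ and $\mathbf e_2$ are distributed as

$$
L^\star=Z_1^2+\tfrac34Z_2^2,\qquad L=Z_1^2+\tfrac12(Z_2^2+Z_3^2).
$$

For $0<s<1$,

$$
\mathbb Ee^{sL/2}-\mathbb Ee^{sL^\star/2}=(1-s)^{-1/2}\bigl\{(1-s/2)^{-1}-(1-3s/4)^{-1/2}\bigr\},
$$

which tends to zero as $s\uparrow1$. The same difference equals

$$
\int_0^\infty\frac s2e^{st/2}\{\mathbb P(L>t)-\mathbb P(L^\star>t)\}\,dt .
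$$

If $L^\star\le_{\rm st}L$, it would be positive and increasing in $s$, because the two laws differ. Hence $\mathbb P(L^\star\le t)<\mathbb P(L\le t)$ for some $t$. This persists when the variances are perturbed to be positive and strictly ordered. Some quantile criterion then prefers the wrong direction.

### 5.3 The Loewner order is needed

In Theorem 4.4, take $P=q=2$, $k=1$, $\sigma_1>\sigma_2$, $\mathbf A=\operatorname{diag}(1,0)$ and $\mathbf B=\operatorname{diag}(0,1)$. If $\mathbf P$ does not commute with $\mathbf S$, then $\lambda_1(\mathbf H)<\sigma_1=\lambda_1(\mathbf H^\star)$. The hypothesis $\mathbf A\preceq\mathbf B$ therefore cannot be weakened to an ordering of eigenvalues. In particular, part (a) cannot follow from inequalities that use only the spectra of $\mathbf G$ and $\mathbf S\otimes\mathbf I$.

## 6 Discussion

One-sweep recovery is a property of the separable elliptical model. Within this model, a casewise monotone criterion can be chosen for its robustness or efficiency without changing the target or creating a false coordinatewise optimum. Section 5.2 shows that this conclusion uses more of the Kronecker structure than its quadratic special case does.

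Three points remain open. First, we have not decided whether (4) holds for $L_{\rm res}$ when $K=1$ and the distribution is not unimodal; there we prove only Proposition 4.5. Second, our updates are exact, so the results do not exclude local minima within a block, which would matter for reweighting algorithms. Third, cellwise losses are not orthogonally invariant and fall outside the argument.

## Appendix A: Auxiliary results

**Lemma A.1.** *Let $\boldsymbol\xi\in\mathbb R^r$ be standard normal, or consist of the first $r$ coordinates of a uniform vector on $\mathbb S^{r+k-1}$ with $k\ge2$. Let $a$ and $b$ be positive nonincreasing vectors with $\prod_{i\le j}a_i\le\prod_{i\le j}b_i$ for all $j\le r$. Then $\sum_ia_i\xi_i^2\le_{\rm st}\sum_ib_i\xi_i^2$.*

The normal case follows from Yu (2011, Theorem 1). His first proof also applies on the sphere, as follows.

*Proof.* Lowering $b_r$ decreases the right side, so we may assume that the full products agree. Then $\log a$ is majorized by $\log b$, and so is a convex combination of its permutations.

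The vector $\zeta=(\log\xi_i^2)_i$ has density proportional to

$$
e^{\sum\zeta_i/2}\exp\Bigl(-\tfrac12\sum e^{\zeta_i}\Bigr)
\quad\text{or}\quad
e^{\sum\zeta_i/2}\Bigl(1-\sum e^{\zeta_i}\Bigr)^{k/2-1}\mathbf 1\Bigl\{\sum e^{\zeta_i}<1\Bigr\}.
$$

Both are log-concave, and the set $\{(c,\zeta):\sum e^{c_i+\zeta_i}\le t\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa 1973), so $h(c)=\mathbb P(\sum e^{c_i}\xi_i^2\le t)$ is log-concave. It is also symmetric, whence $h(\log a)\ge h(\log b)$. ∎

**Lemma A.2.** *Let $\mathbf H$ be symmetric and let $z_1,\ldots,z_r$ be unit vectors. Suppose that, for each $i$,*

$$
(z_i-z)^T\mathbf H(z_i-z)\ge\pi_i>0\quad\text{for all }z\in\operatorname{span}(z_1,\ldots,z_{i-1}).
$$

*Then $\prod_{i\le r}\lambda_i(\mathbf H)\ge\prod_{i\le r}\pi_i$.*

*Proof.* Let $\mathbf Z$ have columns $z_i$, and let $V$ be their span. By induction on Schur complements, $\mathbf Z^T\mathbf H\mathbf Z$ is positive definite with determinant at least $\prod_i\pi_i$. This determinant equals $\det(\mathbf Z^T\mathbf Z)\det(\mathbf H|_V)$. The first factor is at most one by Hadamard's inequality. The second is at most $\prod_{i\le r}\lambda_i(\mathbf H)$ by interlacing, since $\mathbf H|_V\succ0$. ∎

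## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 4.4

Both $\mathbf H$ and $\mathbf H^\star$ are congruent to $\mathbf G$, so they have the same inertia.

For part (a), we build test vectors from intersections of flags, as in Wielandt's (1955) treatment of scalar eigenvalue inequalities. The difficulty is that $\mathbf A$ and $\mathbf B$ have no common eigenbasis. We meet it by giving each of the $k$ copies of $\mathbf A$ its own basis, triangular with respect to the eigenbasis of $\mathbf B$.

*Step 1: reduction to general position.* Let $\alpha_1\ge\cdots\ge\alpha_q$ and $\beta_1\ge\cdots\ge\beta_q$ be the eigenvalues of $\mathbf A$ and $\mathbf B$. Break ties in favor of smaller indices. The $r$ largest eigenvalues of $\mathbf H^\star$ are then $\sigma_a\alpha_j$ for $j\le r_a$ and $\sigma_{k+b}\beta_j$ for $j\le s_b$, where

$$
r_1\ge\cdots\ge r_k\ge0,\qquad s_1\ge\cdots\ge s_{P-k}\ge0,\qquad \alpha_j>0\ \text{ for }j\le r_1 .
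$$

With these integers fixed, we must show that

$$
\prod_{i\le r}\lambda_i(\mathbf H)\ \ge\ \prod_{a}\prod_{j\le r_a}\sigma_a\alpha_j\ \prod_{b}\prod_{j\le s_b}\sigma_{k+b}\beta_j. \tag{6}
$$

Choose ordered orthonormal eigenbases of $\mathbf S$, $\mathbf A$ and $\mathbf B$, and denote the last by $f_1,\ldots,f_q$. Let $E_i$ be spanned by the first $i$ eigenvectors of $\mathbf S$, and $U_a$ by the first $r_a$ eigenvectors of $\mathbf A$. Put

$$
T_j=\operatorname{span}(f_j,\ldots,f_q),\qquad U_{a,j}=U_a\cap T_j,\qquad W_b=\ker\mathbf P\cap E_{k+b}.
$$

Both sides of (6) are continuous in $(\mathbf P,\mathbf A,\mathbf B)$. We may therefore add a small multiple of $\mathbf I$ to $\mathbf B$, and then conjugate $\mathbf A$ and $\mathbf P$ by generic rotations near the identity. This preserves $\mathbf A\preceq\mathbf B$ and lets us assume that $\mathbf B\succ0$ and

$$
\dim W_b=b\quad(0\le b\le P-k),\qquad \dim U_{a,j}=r_a-j+1\quad(1\le j\le r_a+1).
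$$

*Step 2: the test vectors.* Put $\boldsymbol\Theta=\mathbf S^{-1}$ and

$$
k_j=\#\{a:r_a\ge j\},\qquad l_j=\#\{b:s_b\ge j\},\qquad V_{a,j}=W_{l_j}+E_a\quad(0\le a\le k).
$$

The last sum is direct because $W_0=\{0\}$. Choose

- $w_b\in W_b$ of $\boldsymbol\Theta$-norm one and $\boldsymbol\Theta$-orthogonal to $W_{b-1}$;
- $v_{a,j}\in V_{a,j}$ of $\boldsymbol\Theta$-norm one and $\boldsymbol\Theta$-orthogonal to $V_{a-1,j}$;
- $g_{a,j}\in U_{a,j}$ of Euclidean norm one and orthogonal to $U_{a,j+1}$, for $j\le r_a$.

List first the vectors $w_b\otimes f_j$, $j\le s_b$, by increasing $b$. Then list the vectors $v_{a,j}\otimes g_{a,j}$, $j\le r_a$, by decreasing $j$ and, for equal $j$, by increasing $a$. Call these the first and second groups.

There are $r$ vectors in all, and $\mathbf S^{-1/2}\otimes\mathbf I$ maps them to unit vectors. By Lemma A.2, it suffices to bound $x^T\mathbf Gx$ from below when $x$ is a listed vector minus a combination of earlier ones.

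*Step 3: the first group.* On $\ker\mathbf P\otimes\mathbb R^q$ we have $\mathbf G=\mathbf I\otimes\mathbf B$. For the vector $w_b\otimes f_j$, write $x=\sum_ix_i\otimes f_i$. Then $x_j\in w_b+W_{b-1}$, so

$$
x^T\mathbf Gx\ge\beta_j\operatorname{dist}(w_b,W_{b-1})^2>0. \tag{7}
$$

*Step 4: the second group.* Fix $(a,j)$. An earlier vector of this group, with indices $(a',j')$, has $j'\ge j$ and hence $g_{a',j'}\in U_{1,j}$. There are two cases.

- If $a'<a$, then $v_{a',j'}\in V_{a-1,j}$, because $l_{j'}\le l_j$.
- If $a'\ge a$, then $j'>j$ and $U_{a'}\subseteq U_a$, so $g_{a',j'}\in U_{a,j+1}$.

Thus $x=x'+x''$, where $x''$ is a combination of vectors of the first group and

$$
x'\in\mathcal A:=v_{a,j}\otimes g_{a,j}+V_{a-1,j}\otimes U_{1,j}+\mathbb R^P\otimes U_{a,j+1}\ \subseteq\ \mathbb R^P\otimes U_{1,j}.
$$

Since $b>l_j$ implies $s_b<j$, the whole first group lies in

$$
\mathcal N=W_{l_j}\otimes\mathbb R^q+\ker\mathbf P\otimes T_j^\perp .
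$$

This subspace is invariant under $\mathbf G$, and $\mathbf G$ is positive on it. Hence $x^T\mathbf Gx\ge\bar x^T\mathbf G\bar x$, where $\bar x$ is the orthogonal projection of $x$, equivalently of $x'$, onto $\mathcal N^\perp$.

Because $x'\in\mathbb R^P\otimes T_j$, this projection only removes the $W_{l_j}$ component in the first factor. The removed part lies in $W_{l_j}\otimes U_{1,j}\subseteq V_{a-1,j}\otimes U_{1,j}$. Therefore $\bar x\in\mathcal A$.

Now $\mathbf G\succeq\mathbf I\otimes\mathbf A$, and $\mathbf A$ defines an inner product on $U_1$. Apply to $\bar x$ the tensor product of the Euclidean projection onto $V_{a-1,j}^\perp$ and the $\mathbf A$-orthogonal projection of $U_1$ with kernel $U_{a,j+1}$. This map is a contraction for the inner product $\mathbf I\otimes\mathbf A$, and it annihilates both subspaces in the definition of $\mathcal A$. Consequently

$$
x^T\mathbf Gx\ge\bar x^T(\mathbf I\otimes\mathbf A)\bar x\ge\operatorname{dist}(v_{a,j},V_{a-1,j})^2\,\operatorname{dist}_{\mathbf A}(g_{a,j},U_{a,j+1})^2>0. \tag{8}
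$$

*Step 5: multiplying the bounds.* A product of successive squared distances is a Gram determinant. For fixed $a$, the $g_{a,j}$ form an orthonormal basis of $U_a$, so

$$
\prod_{j\le r_a}\operatorname{dist}_{\mathbf A}(g_{a,j},U_{a,j+1})^2=\det(\mathbf A|_{U_a})=\alpha_1\cdots\alpha_{r_a}.
$$

For fixed $j$, the vectors $w_1,\ldots,w_{l_j},v_{1,j},\ldots,v_{k_j,j}$ form a $\boldsymbol\Theta$-orthonormal basis of $V=W_{l_j}+E_{k_j}$. The squared Euclidean distances with this $j$ in (7) and (8) therefore multiply to $1/\det(\boldsymbol\Theta|_V)$.

We have $\dim(V\cap E_a)=a$ for $a\le k_j$, and $\dim(V\cap E_{k+b})\ge k_j+b$ for $b\le l_j$. Since $\boldsymbol\Theta\preceq\sigma_i^{-1}\mathbf I$ on $E_i$, the Courant–Fischer theorem gives

$$
\frac1{\det(\boldsymbol\Theta|_V)}\ge\prod_{a\le k_j}\sigma_a\prod_{b\le l_j}\sigma_{k+b}.
$$

Finally, $a\le k_j$ is equivalent to $j\le r_a$, and $b\le l_j$ to $j\le s_b$. The product of all the bounds (7) and (8) is thus at least the right side of (6). This proves part (a).

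For part (b), $\mathbf B\succeq0$ gives $-\mathbf H\preceq(\mathbf S^{1/2}\mathbf P\mathbf S^{1/2})\otimes(-\mathbf A)$. The positive eigenvalues on the right are $\sigma_a'|\alpha_j|$ with $a\le k$ and $\alpha_j<0$, where $\sigma_a'=\lambda_a(\mathbf S|_{\operatorname{range}\mathbf P})\le\sigma_a$. Those of $-\mathbf H^\star$ are $\sigma_a|\alpha_j|$ with the same indices. This proves the inequalities. Under the additional conditions, the equality case of Ky Fan's maximum principle gives $\sum_{a\le k}\sigma_a'<\sum_{a\le k}\sigma_a$, so one of them is strict. ∎

### B.2 Proof of Theorem 4.2

Move mode $n$ to the first position, so that $\boldsymbol\Sigma=\boldsymbol\Sigma_n\otimes\boldsymbol\Sigma_{-n}$ and $\boldsymbol\Pi=\mathbf P_n\otimes\boldsymbol\Pi_{-n}$. For $0\le\tau\le1$, the matrix

$$
\mathbf H_\tau=\boldsymbol\Sigma^{1/2}(\tau\mathbf I-\boldsymbol\Pi)\boldsymbol\Sigma^{1/2}
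$$

has the form in Theorem 4.4, with

$$
\mathbf S=\boldsymbol\Sigma_n,\qquad \mathbf A=\boldsymbol\Sigma_{-n}^{1/2}(\tau\mathbf I-\boldsymbol\Pi_{-n})\boldsymbol\Sigma_{-n}^{1/2},\qquad \mathbf B=\tau\boldsymbol\Sigma_{-n}.
$$

Replacing $\mathbf P_n$ by $\mathbf P_n^\star$ gives a matrix orthogonally similar to $\mathbf H^\star$. Let $b$ and $c$ list the positive eigenvalues of $\mathbf H_\tau$ and $-\mathbf H_\tau$ in nonincreasing order. Stars mark the corresponding objects at $(\mathbf P_n^\star,\mathsf P_{-n})$, and $F=F_{\mathsf P}$. The *strict case* means that $\Delta_n>0$ and $\mathbf P_n\ne\mathbf P_n^\star$.

*Angular loss.* For $0<t<1$, take $\tau=1-t$. The event $L_{\rm ang}\le t$ is $\mathbf u^T\mathbf H_\tau\mathbf u\le0$, and $\mathbf u$ may be replaced by a standard normal vector. With independent standard normal $Z_i,Z_i'$,

$$
\begin{aligned}
F^\star(t)&=\mathbb P\Bigl(\sum b_i^\star Z_i^2\le\sum c_i^\star Z_i'^2\Bigr)\\
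&\ge\mathbb P\Bigl(\sum b_iZ_i^2\le\sum c_i^\star Z_i'^2\Bigr)
\ge\mathbb P\Bigl(\sum b_iZ_i^2\le\sum c_iZ_i'^2\Bigr)=F(t).
\end{aligned}
$$

The first inequality uses Theorem 4.4(a) and Lemma A.1, conditionally on $Z'$. The second uses Theorem 4.4(b). In the strict case $c\ne c^\star$, and the second inequality is strict because $\sum b_iZ_i^2$ has a positive density on $(0,\infty)$.

*Residual loss.* Take $\tau=1$. Then $L_{\rm res}$ is distributed as $\sum b_i\xi_i^2$, where $\boldsymbol\xi=R(u_1,\ldots,u_{p-K})$. If $K\ge2$, Lemma A.1 applies conditionally on $R$. Otherwise, by Assumption 4.1(c), $R\mathbf u$ is a scale mixture of uniform distributions on balls. The uniform distribution on the unit ball of $\mathbb R^p$ is the projection of that on $\mathbb S^{p+1}$, so the lemma applies with $k=K+2$.

Obtain $b'$ from $b$ by lowering its last entry until $\prod b_i'=\prod b_i^\star$. Theorem 4.4(a) and Lemma A.1 give

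$$
\sum b_i^\star\xi_i^2\le_{\rm st}\sum b_i'\xi_i^2\le\sum b_i\xi_i^2,
$$

which proves (4). By Jacobi's identity for complementary minors,

$$
\prod b_i=\det(\boldsymbol\Sigma|_{\ker\boldsymbol\Pi})=\det\boldsymbol\Sigma\cdot\det(\boldsymbol\Sigma^{-1}|_{\operatorname{range}\boldsymbol\Pi}).
$$

This depends on $\mathbf P_n$ through a positive power of $\det(\boldsymbol\Sigma_n^{-1}|_{\operatorname{range}\mathbf P_n})$. When $\Delta_n>0$, interlacing and Ky Fan's principle show that this determinant is minimized only at $\mathbf P_n^\star$. Thus $b'\ne b$ in the strict case.

The support of $\boldsymbol\xi$ is a centered ball or the whole space. If $0<F(t)<1$, then $t>0$, and the support contains a point with nonzero coordinates at which $\sum b_i\xi_i^2>t$. Shrinking this point toward zero shows that the open set $\{\sum b_i'\xi_i^2<t<\sum b_i\xi_i^2\}$ meets the support. It therefore has positive probability, and $F^\star(t)>F(t)$.

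*Core loss.* Take $\tau=0$. Then $-L_{\rm core}$ is distributed as $\sum c_i\xi_i^2$ with $\boldsymbol\xi=R(u_1,\ldots,u_K)$. Theorem 4.4(b) gives $c\le c^\star$ entrywise, which proves (4). In the strict case $c\ne c^\star$, and the same shrinking argument applies to $\{\sum c_i\xi_i^2<-t<\sum c_i^\star\xi_i^2\}$. ∎

### B.3 Proof of Corollary 4.3

By Theorem 4.2, replacing any $\mathbf P_n\ne\mathbf P_n^\star$ by $\mathbf P_n^\star$ strictly decreases every monotone criterion. Doing so mode by mode proves the statements on minimizers and gives $F_{\mathsf P^\star}\ge F_{\mathsf P}$. For the angular loss, $\int_0^1F_{\mathsf P}(t)\,dt=1-\mathbb EL_{\rm ang}=\Psi(\mathsf P)$, and (5) follows. ∎

### B.4 Proof of Proposition 4.5

By continuity, assume that $\ker\mathbf P_n$ is complementary to $\operatorname{range}\mathbf P_n^\star$ for each $n$. Put $\mathbf h_{n,i}=\mathbf q_{n,i}$ for $i\le K_n$. For $i>K_n$, let $\mathbf h_{n,i}$ be the element of $\ker\mathbf P_n$ in $\mathbf q_{n,i}+\operatorname{range}\mathbf P_n^\star$.

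Fix $t>0$. The set $J=\{\mathbf i:\prod_n\lambda_{n,i_n}\ge t\}$ is closed under decreasing any index. Hence the independent vectors $\mathbf h_{N,i_N}\otimes\cdots\otimes\mathbf h_{1,i_1}$, $\mathbf i\in J$, lie in the spectral subspace on which $\boldsymbol\Sigma\succeq t\mathbf I$. Those with $i_n>K_n$ for some $n$ also lie in $\ker\boldsymbol\Pi$. Their number equals the number of eigenvalues of $\boldsymbol\Sigma|_{\ker\boldsymbol\Pi^\star}$ that are at least $t$. The Courant–Fischer theorem now gives the eigenvalue inequalities.

The last assertion follows because $L_{\rm res}$ is distributed as $R^2\sum_i\lambda_i(\boldsymbol\Sigma|_{\ker\boldsymbol\Pi})u_i^2$. ∎

### B.5 Proof of Theorem 4.6

Almost surely, the empirical law of $\mathbf x_m-\widehat{\boldsymbol\mu}$ converges weakly to the law of $\mathbf y$. Each loss is jointly continuous in $(\mathsf P,\mathbf y)$ away from the null set $\{\mathbf y=\mathbf0\}$. On this event, whenever $\mathsf P^{(M)}\to\mathsf P$, the empirical loss distribution at $\mathsf P^{(M)}$ converges weakly to $F_{\mathsf P}$.

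Fix $n$ and let $\mathsf P$ be any limit point of the tuples obtained just after updating mode $n$. Compare each update with $\mathbf P_n^\star$ and pass to the limit. This gives $\mathcal C(F_{\mathsf P})\le\mathcal C(F_{(\mathbf P_n^\star,\mathsf P_{-n})})$, so $\mathbf P_n=\mathbf P_n^\star$ by Corollary 4.3. Compactness completes the proof. ∎

### B.6 Proof of Theorem 4.7

Write $\mathbf P_n=\mathbf V_n\mathbf V_n^T$. The event $L_{\rm ang}\le t$ is one polynomial inequality of degree $2N$ in the $D+1$ parameters $(\mathbf V_1,\ldots,\mathbf V_N,t)$. Such a class has VC dimension $O(D\log(2N))$ (Goldberg and Jerrum 1995, Theorem 2.2). For a class of VC dimension $v$, the expected uniform deviation of the frequencies in $m$ trials is $O(\sqrt{v/m})$ (Vershynin 2018, Theorem 8.3.23).

A difference of two clean observations is $\boldsymbol\Sigma^{1/2}$ times an almost surely nonzero spherical vector. Its sign therefore has the law of $\mathfrak s(\mathbf y)$. The adversary alters at most a fraction $2\varepsilon$ of the differences. With the bounded differences inequality, we obtain

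$$
\sup_{\mathsf P,t}|\widetilde F_{\mathsf P}(t)-F_{\mathsf P}(t)|\le\eta/4
$$

with probability at least $1-\delta$.

On this event, the objective in (3) is uniformly within $\eta/2$ of its population version. By Theorem 4.2, the population version vanishes at $\mathbf P_n^\star$. Hence

$$
\sup_t\bigl\{F_{(\mathbf P_n^\star,\mathsf P_{-n})}(t)-F_{(\widetilde{\mathbf P}_n,\mathsf P_{-n})}(t)\bigr\}\le\eta. \tag{9}
$$

For any $\boldsymbol\Pi$, we have $\|\boldsymbol\Pi\mathfrak s(\mathbf y)\|^2\le\kappa\|\boldsymbol\Pi'\mathbf u\|^2$, where $\boldsymbol\Pi'$ projects onto the range of $\boldsymbol\Sigma^{1/2}\boldsymbol\Pi$. Jensen's inequality, applied to the squared radius of a standard normal vector, gives

$$
\mathbb E\exp(p\|\boldsymbol\Pi'\mathbf u\|^2/4)\le\mathbb E\exp(\chi_K^2/4)=2^{K/2}.
$$

Thus $\mathbb P(p\|\boldsymbol\Pi\mathfrak s(\mathbf y)\|^2>x)\le2^{K/2}e^{-x/(4\kappa)}$. Integrating tail probabilities and using (9),

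$$
\begin{aligned}
p\{\Psi(\mathbf P_n^\star,\mathsf P_{-n})-\Psi(\widetilde{\mathbf P}_n,\mathsf P_{-n})\}
&\le\int_0^\infty\min\{\eta,\,2^{K/2}e^{-x/(4\kappa)}\}\,dx\\
&=4\kappa\eta\{1+\log(2^{K/2}/\eta)\}\\
&\le4\kappa K\eta\log(2e/\eta).
\end{aligned}
$$

Combine this with (2) and $p+2\le2p$. ∎

## References

Alhejji, M.A., Kelson-Packer, C. (2026). A majorization relation for a sum of two tensor products of positive semidefinite operators. arXiv:2607.07913.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boente, G., Salibián Barrera, M., Tyler, D.E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *J. Multivariate Anal.* 131, 254–264.

Croux, C., García-Escudero, L.A., Gordaliza, A., Ruwet, C., San Martín, R. (2017). Robust principal component analysis based on trimming around affine subspaces. *Statist. Sinica* 27, 1437–1459.

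Dürre, A., Tyler, D.E., Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statist. Probab. Lett.* 111, 80–85.

Goldberg, P.W., Jerrum, M.R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 131–148.

Hirari, M., Centofanti, F., Hubert, M., Van Aelst, S. (2026). Casewise and cellwise robust multilinear principal component analysis. *J. Comput. Graph. Statist.*, doi:10.1080/10618600.2026.2637632.

Hung, H., Wu, P.-S., Tu, I-P., Huang, S.-Y. (2012). On multilinear principal component analysis of order-two tensors. *Biometrika* 99, 569–583.

Inoue, K., Hara, K., Urahama, K. (2009). Robust multilinear principal component analysis. *Proc. IEEE Int. Conf. Computer Vision*.

Lu, H., Plataniotis, K.N., Venetsanopoulos, A.N. (2008). MPCA: Multilinear principal component analysis of tensor objects. *IEEE Trans. Neural Netw.* 19, 18–39.

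Maronna, R. (2005). Principal components and orthogonal regression based on robust scales. *Technometrics* 47, 264–273.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wielandt, H. (1955). An extremum property of sums of eigenvalues. *Proc. Amer. Math. Soc.* 6, 106–110.

Yang, D., Liang, W., Zhou, L., Feng, L. (2026). Spatial-sign-based multilinear principal component analysis for tensor data. arXiv:2608.29862.

Yu, Y. (2011). Some stochastic inequalities for weighted sums. *Bernoulli* 17, 1044–1053.
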